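# Buffered Aloha with Geometric Retransmission: Less Traffic Can Make a Stable Network Unstable

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks whether a stable buffered Aloha network remains stable when its nodes lower their input rates. We study Geometric Retransmission, the case $K=1$ of $K$-Exponential Backoff, with independent Bernoulli arrivals and a common retransmission factor $q$. The queues are not assumed to be independent. For every population $n\ge3$, the answer is negative when $q$ is small.

Suppose that $h\ge1$ nodes have fixed rates and the other $k=n-h$ nodes have rates with $q\ll\lambda_j\ll\sqrt q$. As $q\to0$, the stability threshold for the largest rate tends to $1/(h+(n-1)/B(k,h))$, where $B$ is the Erlang loss formula. In the same limit, the largest per-node rate below which every rate vector is stable tends to $1/(1+(n-1)\lfloor e(n-1)!\rfloor)$, although equal rates are stable up to $1/(2n-1)$. For $n\ge3$, the stable region of $q$ can be disconnected. For all sufficiently large $n$, some stable networks become unstable when all rates are reduced by the same factor. Finally, for $q=c/n$ and large $n$, consider equal rates whose sum $\hat\lambda$ is below the limiting saturation throughput. Every reduction of these rates preserves stability if $c\ge3\hat\lambda^2$, and some reduction destroys it if $c\le\hat\lambda^2/8$.

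## I. INTRODUCTION

A random access network is usually designed for the heaviest traffic that it must carry, on the understanding that lighter traffic is easier. This is correct for the most studied model of buffered Aloha, in which every nonempty node transmits with a fixed probability. An empty node then interferes less than a nonempty one, and a coupling shows that removing arrivals cannot lengthen any queue. The stability theory of that model relies heavily on such comparisons [1]–[4].

Backoff protocols treat a fresh packet differently from one that has collided. Lee and Dai [5] studied $K$-Exponential Backoff, in which a head-of-line (HOL) packet with $i$ collisions is transmitted with probability $q^{\min(i,K)}$. They decomposed a homogeneous network into independent queues. For Geometric Retransmission ($K=1$), they obtained a maximum stable throughput of $e^{-1}$ and a stable interval $[q_l,q_u]$ of retransmission factors. Here $q_l$ is of order $\hat\lambda^2/n$, where $\hat\lambda$ is the aggregate input rate.

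Exact results for this protocol are few. Ma, Misra and Rubenstein [6] analyzed the saturated network, whose throughput approaches $n/(2n-1)$ as $q\to0$. Farhadi and Ashtiani [7] computed stability regions by a method that is exact for two nodes and approximate for more. For unbounded backoff, Håstad, Leighton and Rogoff [8] proved that superlinear polynomial backoff is stable at every load below one. Barletta and Borgonovo [9] reported stability below the saturation throughput for exponential backoff with a sufficiently small first-attempt probability, and Combes, Mathieu and Bonald [10] showed that decomposition can misdescribe saturated exponential backoff.

We consider a question that this literature does not appear to raise: *with $q$ held fixed, can a stable network be made unstable by lowering input rates?* Non-monotone stability conditions are known for multiclass networks with priorities [11]. We show that they also occur on a single collision channel whose nodes all follow the same rule. The cause is that an empty node with input rate above $q$ transmits more often than a backlogged node.

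We use the following terms.

1) A network is *stable* if its Markov chain is positive recurrent and its mean queue lengths are finite. This gives both the throughput stability and the delay stability of [5].
2) It is *unstable* if, from every initial state, some queue grows linearly with positive probability. Both kinds of stability then fail.
3) A rate $\lambda$ is *safe* if the network is stable whenever $0<\lambda_j\le\lambda$ for every node $j$.

Our main result, Theorem 3, gives the small-$q$ stability threshold for mixtures of heavy and light nodes. Together with a guarantee that holds for all rate vectors, it determines the limit of the largest safe rate. Table I compares safety with stability at equal rates, using

$$\sigma(\beta)=\frac{q}{nq+(1-\beta)^{1-n}-1},\qquad A_n=1+(n-1)\sum_{i=0}^{n-1}\frac{(n-1)!}{i!}.\tag{1}$$

The sum in (1) equals $\lfloor e(n-1)!\rfloor$. Thus $A_3=11$, $A_4=49$ and $A_{10}=8{,}877{,}691$.

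Table I. Stable and Safe Rates of Geometric Retransmission

| Regime | Threshold for equal rates $\lambda=\hat\lambda/n$ | Safe rates |
| --- | --- | --- |
| Any $n\ge2$ and $q$ | $\lambda=\sigma(q)$ | All $\lambda<\sigma(q)$, provided $q\ge\sigma(q)$ |
| Fixed $n$, $q\to0$ | $\lambda\to1/(2n-1)$ | Supremum tends to $1/A_n$ |
| $q=c/n$, $n\to\infty$ | $\hat\lambda\to c/(c+e^c-1)$ | Below the threshold: safe if $c\ge3\hat\lambda^2$, not safe if $c\le\hat\lambda^2/8$ |

These results also clarify the lower bound $q_l$ of [5]. For equal rates, the exact model needs no lower bound on $q$. In a large network, however, a bound of the same order as $q_l$ is needed for stability to survive a reduction of traffic.

Section II sets up the model and the stability criteria. Section III derives service guarantees and settles the case of equal rates. Section IV proves the main result and its consequences, Section V treats large networks, and Section VI concludes.

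The following symbols are used throughout:

- $\lambda_j$, $Q_j$: input rate and queue length of node $j$
- $q$: retransmission factor, with $r=1-q$
- $s_j$: probability that node $j$ succeeds in the current slot, with $s=\sum_js_j$
- $\Delta\phi$: expected one-slot increment of $\phi$, given the current state
- $\pi(\phi)$: expectation of $\phi$ under a law $\pi$

## II. PRELIMINARY ANALYSIS

### A. Modeling of Geometric Retransmission

Let $n\ge2$, $0<q<1$ and $0<\lambda_j<1$. At the start of each slot, node $j$ receives a packet with probability $\lambda_j$, independently of everything else. Buffers are infinite, and a transmission succeeds if and only if it is the only one in its slot. Just before the arrivals, each node has one of three statuses.

1) An *idle* node has an empty queue. It transmits if a packet arrives, that is, with probability $\lambda_j$.
2) A *backlogged* node has a HOL packet that has collided. It transmits with probability $q$.
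3) A *holder* has a nonempty queue and a fresh HOL packet. It transmits with probability one.

Colliding nodes become backlogged. A successful node becomes the holder if it has a packet left, and is idle otherwise. Silent nodes keep their status. There is at most one holder, and no other node can succeed while it is present.

The *mode* is the list of the $n$ statuses. The mode and the queue lengths form a Markov chain with $\Delta Q_j=\lambda_j-s_j$. This chain is irreducible. Any state can be drained, and any state can be built from the empty one by a collision of all nodes followed by suitable arrivals and successes.

Let $f$ be the number of idle nodes, and let $H$ be the indicator that a holder is present. For $f<n$, put

$$p=r^{\,n-f-1}\prod_{j\text{ idle}}(1-\lambda_j),\qquad w=\frac{p}{1-p},\qquad \mu=qw(1-H).\tag{2}$$

A holder succeeds with probability $p$. When there is no holder, each backlogged node succeeds with probability $qp$. We often use the identities $p(1+w)=w$ and $(1-p)w=p$.

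### B. Balanced Laws

The *reduced state* consists of the mode and the numbers $\min(Q_j,2)$. It takes finitely many values and determines the law of the next mode.

Let $S$ be a nonempty set of nodes, and let $\pi$ be a probability law on the reduced states with $Q_v\ge2$ for all $v\in S$. We call $\pi$ *$S$-balanced* if

$$\pi(\Delta\phi)=0\quad\text{for every function }\phi\text{ of the mode}.$$

We call it *$S$-admissible* if, in addition, $\pi(s_j)\le\lambda_j$ for all $j\notin S$. For $S=\{v\}$ we write $v$-balanced and $v$-admissible. These laws include all possible long-run averages of a network in which the nodes of $S$ never empty.

**Lemma 1.** *(a) Let $M$ be a symmetric positive definite matrix. The network is stable if*

$$\sum_jM_{vj}\big(\pi(s_j)-\lambda_j\big)>0$$

*for every node $v$ and every $v$-balanced law $\pi$.*

*(b) The network is unstable if, for some $S$, we have $\pi(s_v)<\lambda_v$ for every $v\in S$ and every $S$-admissible law $\pi$.*

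The proof is in Appendix I. Part (a) adapts the duality between balance equations and quadratic Lyapunov functions developed by Kumar and Meyn [12]. Part (b) uses the indistinguishability argument of Rao and Ephremides [2]. Unless stated otherwise, we apply (a) with $M=I$.

**Lemma 2.** *Every $v$-balanced law satisfies*

$$\pi(s_j)=\pi(j\text{ is the holder})+\lambda_j\,\pi(j\text{ is idle})\quad\text{for all }j,\tag{3}$$

$$\pi(s_v)=\pi(\mu),\qquad \pi(H)\le n\,\pi(\mu).\tag{4}$$

*The last relation is an equality if $\pi$ is balanced for the set of all nodes.*

Proof: For (3), take $\phi$ to be the indicator that $j$ is backlogged.

Next take $\phi=w\,1\{v\text{ is the holder}\}$. The quantity $s_v+\Delta\phi$ equals $p-(1-p)w=0$ if $v$ is the holder, and zero if another node is. Without a holder it equals $qp(1+w)=qw$. Hence $s_v+\Delta\phi=\mu$.

Finally take $\phi=(1+w)H$. With a holder, $\Delta\phi\le-(1-p)(1+w)=-1$. Without one, $\Delta\phi\le(n-f)qp(1+w)\le n\mu$. Hence $\Delta\phi\le n\mu-H$, with equality if every queue has at least two packets. □

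## III. GUARANTEED SERVICE RATES

### A. Arbitrary Input Rates

We first bound the service that a long queue receives. Define $u_0=1$ and $u_b=1+bu_{b-1}$, so that $u_b=\sum_{i=0}^bb!/i!$. Put

$$\kappa=1+\frac1{qr^{n-1}},\qquad \tau=\frac{1}{1+\kappa u_{n-1}(r^{1-n}-1)}.$$

For fixed $n$, we have

$$\lim_{q\to0}\sigma(q)=\frac1{2n-1},\qquad\lim_{q\to0}\tau=\frac1{A_n}.\tag{5}$$

**Theorem 1.** *For buffered Aloha with Geometric Retransmission, let $\pi$ be $v$-balanced.*

*(a) If $q\le\beta<1$ and $\lambda_j\le\beta$ for all $j\ne v$, then $\pi(s_v)\ge\sigma(\beta)$.*

*(b) For all input rates, $\pi(s_v)\ge\tau$.*

Proof: (a) Since $p\ge(1-\beta)^{n-1}$, (4) gives

$$\pi(\mu)\ge\frac{q\,(1-n\pi(\mu))}{(1-\beta)^{1-n}-1}.$$

Solving for $\pi(\mu)=\pi(s_v)$ proves the claim.

(b) Let $b$ be the number of backlogged nodes other than $v$, and let $U_b=\kappa\sum_{i<b}u_i$. Set $\phi=U_{b+1}-1$ if $v$ is the holder, and $\phi=U_b$ otherwise. We show in three cases that $\Delta\phi\ge1-s_v/\tau$ whenever $Q_v\ge2$.

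1) *There is no holder.* With probability $qr^b$, node $v$ is the only backlogged node to transmit. It then becomes the holder or collides with an idle node, so $\phi$ rises by at least $\kappa u_b-1$. With probability at most $bqr^b$, another backlogged node succeeds and $\phi$ falls by $\kappa u_{b-1}$. No other outcome lowers $\phi$. Therefore $\Delta\phi\ge qr^b(\kappa-1)\ge1$.

2) *Another node is the holder.* Then $b$ cannot fall, and it rises if $v$ transmits. Therefore $\Delta\phi\ge q\kappa\ge1$.

3) *Node $v$ is the holder.* Let $\alpha$ be the probability that no idle node transmits, so that $s_v=\alpha r^b$. With probability $1-\alpha$, $\phi$ rises by at least one. With probability $\alpha(1-r^b)$, it changes by $1-\kappa u_b$. Otherwise it is unchanged. Therefore

$$\Delta\phi\ge1-s_v\big(1+\kappa u_b(r^{-b}-1)\big)\ge1-s_v/\tau.$$

Taking expectations under $\pi$ completes the proof. □

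By Lemma 1, a rate $\lambda$ is therefore safe if

$$\lambda<\tau\quad\text{or}\quad\lambda<\sigma(\max(q,\lambda)).\tag{6}$$

The limit $1/A_n$ of $\tau$ is factorially small. Section IV shows that it cannot be improved.

### B. Equal Input Rates

The number $\sigma(q)$ is the per-node throughput of the saturated network studied in [6]. When $\lambda>q$, idle nodes interfere more than backlogged ones, so the usual comparison with the saturated network is unavailable. For equal rates, a different argument shows that $\sigma(q)$ is still the threshold.

**Theorem 2.** *For buffered Aloha with Geometric Retransmission and $\lambda_j=\lambda$ for all $j$, the network is stable if $\lambda<\sigma(q)$ and unstable if $\lambda>\sigma(q)$.*

Proof: Write $\sigma=\sigma(q)$, and let $p_f,w_f$ be the values of $p,w$ when $f$ nodes are idle. Then $\sigma=qw_0/(1+nqw_0)$.

Let $S$ contain all nodes. For an $S$-balanced law we have $f=0$, and Lemma 2 gives $\pi(\mu)=qw_0(1-n\pi(\mu))$. Thus $\pi(s_v)=\sigma$ for every $v$, and Lemma 1(b) proves instability for $\lambda>\sigma$.

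Now let $\lambda<\sigma$. If $\lambda\le q$, stability follows from (6). Suppose that $\lambda>q$, so that $w_f$ decreases with $f$. Put

$$\phi=w_fH+\sum_{i<f}w_i.$$

A successful retransmission raises $\phi$ by $w_f$, whether the node becomes the holder or becomes idle. A success of the holder leaves $\phi$ unchanged.

With a holder, a collision lowers $\phi$ by at least $w_f$, so $s+\Delta\phi\le p_f-(1-p_f)w_f=0$. Without a holder, successful retransmissions contribute $(n-f)qp_f(1+w_f)=(n-f)\mu$ to $s+\Delta\phi$. A transmitting idle node succeeds with probability $p_{f-1}$, and each idle node that collides lowers $\phi$ by at least $w_{f-1}$. The idle nodes thus contribute at most

$$f\lambda\big(p_{f-1}-(1-p_{f-1})w_{f-1}\big)=0.$$

Hence $s+\Delta\phi\le(n-f)\mu$ whenever $f<n$.

Let $\pi$ be $v$-balanced, and put $\varepsilon=\pi(H=0,\ f\ge1)$. The last inequality and (4) give

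$$n\pi(s_v)-\pi(s)\ge\pi(f\mu)\ge qw_{n-1}\varepsilon.$$

Also by (4), $\pi(\mu)\ge qw_0(1-n\pi(\mu)-\varepsilon)$, so $\pi(s_v)\ge\sigma(1-\varepsilon)$. With $\xi=\sigma/(qw_{n-1})$, these bounds combine to give

$$\pi(s_v)-\lambda+\xi\big(n\pi(s_v)-\pi(s)\big)\ge\sigma-\lambda>0.$$

This is the condition of Lemma 1(a) for the positive definite matrix $M=I+\xi(nI-J)$, where $J$ is the all-ones matrix. □

The function $\sigma(q)$ decreases from $1/(2n-1)$ to zero. For equal rates below $1/(2n-1)$, the stable region of $q$ is therefore an interval with left endpoint zero. For $n=50$ and $\hat\lambda=0.3$, it is approximately $(0,\,0.0305)$, whereas the decomposition in [5] gives $[0.0038,\,0.0356]$. Instability is a long-run property, so it need not be visible in a finite simulation started from empty queues.

## IV. STABILITY THRESHOLD WITH LIGHT NODES

### A. The Erlang Threshold

Define the Erlang loss probability $B(k,h)$ and the rate $g(h,k)$ by

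$$\frac1{B(k,h)}=\sum_{i=0}^k\frac{k!}{(k-i)!\,h^i},\qquad g(h,k)=\frac{1}{h+(h+k-1)/B(k,h)}.\tag{7}$$

The following picture motivates these quantities. Let $q$ be small, and measure time in units of $1/q$ slots. A light node, with $q\ll\lambda_j\ll\sqrt q$, empties its queue almost at once after a successful retransmission. It then rarely collides with another light node, but its next packet cuts short any burst that a heavy node starts.

The $k$ light nodes thus act as servers, free when idle and busy when backlogged. The retransmissions of the $h$ heavy nodes act as calls, arriving at rate $h$. Only a *blocked* call gives a heavy node a long burst, and that burst has mean length $1/(n-1)$.

**Theorem 3.** *There are an absolute constant $C\ge1$ and numbers $q_0(n)>0$ with the following property. Consider buffered Aloha with Geometric Retransmission and $q\le q_0(n)$. Suppose that the nodes are divided into $h\ge1$ heavy nodes and $k=n-h\ge0$ light nodes such that, for some $\delta\in(0,1]$,*

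$$\lambda_i\lambda_j\ge q/\delta\quad(i\text{ heavy},\ j\ne i),\qquad \lambda_j^2\le\delta q\quad(j\text{ light}).\tag{8}$$

*Let $\lambda_{\max}$ be the largest rate of a heavy node. The network is stable if $\lambda_{\max}<g(h,k)-Cn^2\delta$, and unstable if $\lambda_{\max}>g(h,k)+Cn^2\delta$.*

In particular, if the heavy rates are fixed and the light rates satisfy $q\ll\lambda_j\ll\sqrt q$, then $\delta$ can be taken to tend to zero with $q$.

Proof: We may assume $\delta\le1/n$, since otherwise there is nothing to prove. By (8), $q\le\delta$, and hence $q\le\sqrt{\delta q}\le\delta$. All implied constants below are absolute.

Write $g=g(h,k)$ and fix a heavy node $v$. We prove that

$$\pi(s_v)\ge g-O(n^2\delta)\quad\text{for every }v\text{-balanced }\pi,\tag{9}$$

$$\pi(s_v)\le g+O(n^2\delta)\quad\text{for every }v\text{-admissible }\pi.\tag{10}$$

*Step 1: A test function.* For $1\le m\le k$, put $d_m=g/(hB(k-m,h))$. Define

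$$\psi_0=0,\qquad\psi_m=-\sum_{i=1}^md_i,\qquad\psi_+=\frac{1-g}{n-1},\qquad\psi_-=-\frac g{n-1}.$$

The recursion $1/B(i,h)=1+i/(hB(i-1,h))$ and the definition of $g$ give

$$hd_m-(k-m)d_{m+1}=g\quad(1\le m\le k),\qquad\psi_++(h-1)\psi_--kd_1=g,\tag{11}$$

where terms with coefficient zero are omitted. Moreover, $g/h\le d_m\le g/B(k,h)\le1/(n-1)$. All the numbers $\psi$ therefore lie in $[-1,1]$.

Call a node *armed* if it is idle or is the holder. A node becomes armed only by a successful retransmission, and ceases to be armed only by a collision. Let $m$ be the number of armed light nodes. We divide the modes into four classes and define $\Psi$ on each.

- *Quiet:* no heavy node is armed. Set $\Psi=\psi_m$.
- *Solo:* exactly one node is armed, and it is heavy. Set $\Psi=\psi_+$ if this node is $v$, and $\Psi=\psi_-$ otherwise.
- *Simple:* either exactly one heavy node and $m\ge1$ light nodes are armed, with all these light nodes idle, or exactly two nodes are armed, at least one of them heavy. Set $\Psi=\psi_{m-1}$ in the first case and $\Psi=0$ in the second. The values agree when both descriptions apply.
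- *Complex:* every other mode. Set $\Psi=0$.

Let $E=s_v-g+\Delta\Psi/q$. Every $v$-balanced law satisfies $\pi(s_v)-g=\pi(E)$. We estimate the contribution of each class to $\pi(E)$.

*Step 2: Simple and complex modes.* In these modes, a heavy node and at least one other node are armed. By (8), they collide with probability at least $q/\delta$. In any mode, the number of armed nodes increases with probability at most $nq$, and only by one. Balancing this number gives

$$\pi(\text{simple or complex})\le n\delta.\tag{12}$$

A transition without a successful retransmission can only disarm nodes or turn the holder idle. It cannot enter the complex class from outside. A successful retransmission requires that no holder be present, and from a quiet or solo mode it leads to a quiet, solo or simple mode.

The probability flow into the complex class is therefore at most $nq\cdot n\delta$. By balance, the flow out is the same. Since $\Psi$ is constant on this class, the class contributes $O(n^2\delta)$ to $\pi(\Delta\Psi)/q$.

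In a simple mode, suppose that no backlogged node transmits and at most one idle light node transmits. Then either the armed set is unchanged, or a heavy node collides with exactly one other armed node. Neither outcome changes $\Psi$. Thus $\Psi$ changes with probability at most $nq+n^2\delta q\le2nq$.

By (12) and $|s_v-g|\le1$, the two classes together contribute $O(n^2\delta)$ to $\pi(E)$.

*Step 3: Solo modes.* Without a retransmission, $\Psi$ is unchanged. Exactly one retransmission occurs with probability $(n-1)q+O(n^2q^2)$. It leaves either no armed node or exactly two, and in both cases the new value of $\Psi$ is zero. Two or more retransmissions have probability $O(n^2q^2)$.

If the armed node is $v$, then it is the holder and $s_v=1-O(nq)$. Otherwise $s_v\le q$. The definitions of $\psi_\pm$ give $E=O(n^2\delta)$ in both cases.

*Step 4: Quiet modes without a holder.* Every node transmits with probability at most $\sqrt{\delta q}$. A collision therefore has probability at most $n^2\delta q$, and each backlogged node succeeds with probability $q-O(n\delta q)$.

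A success of one of the $k-m$ backlogged light nodes changes $\Psi$ by $-d_{m+1}$. A success of a heavy node changes it by $d_m$ if $m\ge1$. If $m=0$, the change is $\psi_+$ for node $v$ and $\psi_-$ for another heavy node. A success of an idle node changes nothing. By (11) and $s_v\le q$, we obtain $E=O(n^2\delta)$.

*Step 5: Quiet modes with a holder.* The holder is light and $s_v=0$. Only a collision can change $\Psi$, and it raises $\Psi$ by an amount between $g/h$ and one. The collision probability is at least $1-r^h\ge hq(1-nq)$ and at most $n\sqrt{\delta q}$. Hence

$$-nq\le E\le n\sqrt{\delta/q}.$$

The lower bound, together with Steps 2–4, proves (9).

If $\pi$ is admissible, (3) shows that a light node $j$ is the holder with probability at most $\lambda_j\le\sqrt{\delta q}$. The modes of this step then contribute at most $n\sqrt{\delta q}\cdot n\sqrt{\delta/q}=n^2\delta$. This proves (10).

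*Step 6: Conclusion.* Instability follows from (10) and Lemma 1(b), with $S=\{v\}$ and $\lambda_v=\lambda_{\max}$. By (5), we can choose $q_0(n)$ so that $\sqrt q<\tau$ for $q\le q_0(n)$. The condition of Lemma 1(a) then holds for light nodes by Theorem 1(b). It holds for heavy nodes by (9) when $\lambda_{\max}<g-Cn^2\delta$. □

Table II shows how quickly the threshold falls as heavy nodes are replaced by light ones.

Table II. Limiting Threshold for the Largest Rate when $n=10$

| Light nodes $k$ | 0 | 1 | 2 | 5 | 7 | 9 |
| --- | --- | --- | --- | --- | --- | --- |
| $1/g(10-k,k)$ | 19 | 19 | 19.5 | 36.6 | 414.6 | 8,877,691 |

### B. Instability Caused by Lower Input Rates

From (7),

$$g(n,0)=\frac1{2n-1},\qquad g(1,n-1)=\frac1{A_n},\qquad\frac1{g(h,2)}=2h+3+\frac4h+\frac2{h^2}.\tag{13}$$

The second identity shows that one heavy node among light nodes attains the guarantee of Theorem 1(b) in the limit.

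**Corollary 1.** *For fixed $n\ge2$, the supremum of the safe rates tends to $1/A_n$ as $q\to0$.*

Proof: The lower bound follows from (5) and (6). For $1/A_n<\lambda<1$, consider the rates $(\lambda,q^{3/4},\dots,q^{3/4})$. For small $q$ they are all at most $\lambda$, and they satisfy (8) with $h=1$ and $\delta=q^{1/4}/\lambda$. By Theorem 3, the network is unstable for all sufficiently small $q$. □

**Corollary 2.** *Buffered Aloha with Geometric Retransmission has the following properties.*

*(a) For every $n\ge3$ and all sufficiently small $q$, some stable network with equal rates becomes unstable when two nodes lower their rates.*

*(b) For every $n\ge3$, there are a rate vector and factors $q_1<q_2<q_3$ such that the network is stable at $q_1$ and $q_3$ and unstable at $q_2$.*

*(c) For all sufficiently large $n$, there are a factor $q$, a stable rate vector $\boldsymbol\lambda$ and a number $t\in(0,1)$ such that $t\boldsymbol\lambda$ is unstable at the same $q$.*

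Proof: (a) By (13), we can fix $\lambda$ with $g(n-2,2)<\lambda<1/(2n-1)$. For small $q$, equal rates $\lambda$ are stable by Theorem 2. Lower two of them to $q^{3/4}$ and apply Theorem 3 with $\delta=q^{1/4}/\lambda$.

(b) Fix $\lambda$ with $1/A_n<\lambda<1/(2n-1)$. Take the rates $(\lambda,\varepsilon,\dots,\varepsilon)$ with $\varepsilon$ sufficiently small.

- At $q_1=\varepsilon^3$, all nodes are heavy with $\delta=\varepsilon$. Theorem 3 gives stability.
- At $q_2=\varepsilon^{3/2}$, (8) holds with $h=1$ and $\delta=\sqrt\varepsilon/\lambda$. Theorem 3 gives instability.
- At $q_3=\varepsilon$, Theorem 1 guarantees the rate $\sigma(q_3)>\lambda$ to the first node and the rate $\tau>\varepsilon$ to every other node. Lemma 1 gives stability.

(c) Put $L^2=8Cn^3$ and $t=1/(64C^2n^6)$. Take

$$\boldsymbol\lambda=\big(1/(4n),\,L\sqrt q,\,\dots,\,L\sqrt q\big),$$

with $q$ sufficiently small for the given $n$. All nodes are heavy with $\delta=1/L^2$, so $Cn^2\delta=1/(8n)$. Since $1/(4n)<1/(2n-1)-1/(8n)$, the network is stable.

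The vector $t\boldsymbol\lambda$ satisfies (8) with $h=1$ and $\delta=t^2L^2$, so that $Cn^2\delta=t/(8n)$. It is unstable if $t/(4n)>1/A_n+t/(8n)$, that is, if $A_n>512C^2n^7$. This holds for large $n$ because $A_n\ge(n-1)!$. □

## V. SAFE RATES IN LARGE NETWORKS

Section IV lets $q$ tend to zero with $n$ fixed. We now turn to the scaling $q=c/n$, in which the stable interval of [5] lies. Here the effect occurs even when all input rates have the same order.

**Theorem 4.** *For buffered Aloha with Geometric Retransmission, fix $c,\ell_0,\ell_1>0$ and let $q=c/n$. Suppose that $h_n\ge1$ nodes have rate $\ell_1/n$, the others have rate $\ell_0/n$, and $h_n/n\to\alpha$. Put $\Lambda=\alpha\ell_1+(1-\alpha)\ell_0$. If $\Lambda\le1/2$ and*

$$\ell_1>2\Lambda(1-\Lambda)+c/\ell_0,\tag{14}$$

*then the network is unstable for all sufficiently large $n$.*

Proof: Let $S$ be the first group of nodes. If the claim fails, then by Lemma 1(b) and (4) there are $S$-admissible laws $\pi_n$, for infinitely many $n$, with $n\pi_n(\mu)\ge\ell_1$. Put

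$$y=f/n,\qquad a=\ell_0y,\qquad G=c(1-y)+a.$$

Only nodes outside $S$ can be idle. Hence $p=e^{-G}+O(1/n)$ uniformly, and $G\ge\min(c,\ell_0)$.

For a Lipschitz function $\chi$ on $[0,1]$, let

$$\phi=\chi(f/n)H+\sum_{i<f}\chi(i/n).$$

As in Theorem 2, a successful retransmission raises $\phi$ by $\chi(y)$, and a success of the holder leaves it unchanged. A collision of the holder removes the first term. If $X$ idle nodes collide, the sum falls by $X\chi(y)+O(X^2/n)$.

The second moment of $X$ is bounded. Its mean is $a$ with a holder and $a(1-p)+O(1/n)$ without one. Without a holder, a retransmission succeeds with probability $(G-a)p$. Therefore

$$\Delta\phi=\chi(y)\big[(1-H)Gp-H(1-p)-a\big]+O(1/n).$$

Pass to a subsequence along which the law of $(y,H)$ converges. Let $\mathbb E$ denote expectation under the limit, and put $\eta=\mathbb E[H\mid y]$. From now on, $p=e^{-G}$ and $w=1/(e^G-1)$. Since $\chi$ is arbitrary, balance implies that almost surely

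$$(1-\eta)Gp=\eta(1-p)+a.\tag{15}$$

Let $\Theta=\eta+a$. Appendix II derives from (15) the inequality

$$(1-\eta)(G-a)w\le2\Theta(1-\Theta).\tag{16}$$

Write $\bar\mu=\lim n\pi_n(\mu)=\mathbb E[(1-\eta)cw]$ and $\theta=\mathbb E\Theta$. We have $c=(G-a)+cy$ and $cyw\le cy/G\le c/\ell_0$. By (16) and Jensen's inequality,

$$\bar\mu\le2\theta(1-\theta)+c/\ell_0.$$

Summing (3) over all nodes shows that $\theta=\lim\pi_n(s)$. Admissibility and (4) then give $\theta\le\alpha\bar\mu+(1-\alpha)\ell_0$. With $x=\bar\mu/\ell_1\ge1$, it follows that $\theta/x\le\Lambda\le1/2$. Hence

$$\bar\mu\le x\left[2\frac\theta x\Big(1-\frac\theta x\Big)+\frac c{\ell_0}\right]\le x\left[2\Lambda(1-\Lambda)+\frac c{\ell_0}\right]<x\ell_1=\bar\mu,$$

which is a contradiction. □

For example, let $c=0.001$ and let $n$ be large. By Theorem 2, equal rates $0.45/n$ are stable. If half of the nodes lower their rates to $0.05/n$, the aggregate input rate falls from $0.45$ to $0.25$. The right side of (14) is then $0.395$, so the network is unstable.

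**Corollary 3.** *Fix $c>0$ and $0<\hat\lambda<c/(c+e^c-1)$, and let $q=c/n$. For all sufficiently large $n$, equal rates $\hat\lambda/n$ are stable, and the following statements hold.*

*(a) If $c\ge3\hat\lambda^2$, the rate $\hat\lambda/n$ is safe.*

*(b) If $c\le\hat\lambda^2/8$, the network becomes unstable when all nodes but one divide their rates by four.*

Proof: For fixed $z>0$, we have $n\sigma(z/n)\to c/(c+e^z-1)$. Stability at equal rates follows from Theorem 2.

(a) If $c\ge\hat\lambda$, (6) applies directly. Otherwise $\hat\lambda<1/3$, and

$$\hat\lambda(e^{\hat\lambda}-1)\le e^{1/3}\hat\lambda^2<2\hat\lambda^2\le(1-\hat\lambda)c.$$

Thus $\hat\lambda<c/(c+e^{\hat\lambda}-1)$, and (6) applies again.

(b) Note that $\hat\lambda<1/2$. Apply Theorem 4 with $h_n=1$, $\ell_1=\hat\lambda$ and $\ell_0=\Lambda=\hat\lambda/4$. The right side of (14) is less than $\hat\lambda/2+4c/\hat\lambda\le\hat\lambda$. □

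## VI. CONCLUSIONS

With three or more nodes and a small retransmission factor, the stability of Geometric Retransmission is not monotone in the input rates. Light nodes empty their queues, regain the right to transmit at once, and interrupt the bursts on which heavy nodes depend. As $q\to0$, the Erlang loss formula gives the resulting threshold exactly, and the supremum of the safe rates tends to $1/A_n$. In a large network with $q=c/n$, the transition to safety occurs when $c$ is of order $\hat\lambda^2$. A saturation analysis therefore certifies a given $q$ for equal rates, but not for all smaller rate vectors.

Several questions remain open. We have not classified the rates that lie exactly on a threshold, and the constants in Corollary 3 differ by a factor of 24. All results concern $K=1$. It would be useful to know whether a larger cutoff phase removes the effect or strengthens it.

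## APPENDIX I. PROOF OF LEMMA 1

We begin with (b). Modify the network by giving each node of $S$ an infinite supply of packets, and start it from any fixed state. Let $X_t$ be its reduced state, and let $D_j(T)$ count the successes of node $j$ in the first $T$ slots. For every function $\phi$ of the mode, the processes

$$\phi(X_T)-\sum_{t<T}\Delta\phi(X_t)\qquad\text{and}\qquad D_j(T)-\sum_{t<T}s_j(X_t)$$

are martingales with bounded increments. They are therefore $o(T)$ almost surely. This holds simultaneously for all $\phi$, because there are finitely many modes.

A node outside $S$ cannot send more than its initial queue plus its arrivals. Hence, almost surely, every limit point of the empirical law of $X_0,\dots,X_{T-1}$ is $S$-admissible. In particular, admissible laws always exist.

The admissible laws form a compact set. Under the hypothesis of (b), there is thus an $\varepsilon>0$ such that $\limsup_TD_v(T)/T\le\lambda_v-\varepsilon$ almost surely for every $v\in S$. Let $Z_v(T)$ be the number of arrivals to $v$ minus $D_v(T)$. Then $\liminf_TZ_v(T)/T\ge\varepsilon$ almost surely. For some integer $N$, the event that $Z_v(T)\ge-N$ for all $T$ and all $v\in S$ therefore has positive probability.

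Start the original network from the corresponding state with $Q_v=N+2$ for $v\in S$, and use the same arrivals and transmission decisions. On this event, the two networks have the same modes and successes forever, and the queues in $S$ grow linearly. Irreducibility extends the conclusion to every initial state.

For (a), let $F_v=\sum_jM_{vj}(s_j-\lambda_j)$. By compactness, there is an $\varepsilon>0$ with $\pi(F_v)\ge\varepsilon$ for every $v$ and every $v$-balanced $\pi$. Minimizing $\pi(F_v)$ over these laws is a finite, feasible linear program, with one balance constraint for each mode. Linear programming duality gives a function $\phi_v$ of the mode such that

$$F_v+\Delta\phi_v\ge\varepsilon\quad\text{whenever }Q_v\ge2.$$

The function $V=\frac12Q^{\mathsf T}MQ-\sum_vQ_v\phi_v$ is bounded below. Each queue changes by at most one per slot, and the $\phi_v$ are bounded. Hence

$$\Delta V=-\sum_vQ_v(F_v+\Delta\phi_v)+O(1)\le C_0-\varepsilon\sum_vQ_v$$

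for a constant $C_0$ that depends on the network. By the Foster–Lyapunov criterion and its moment bound [13, Chs. 11 and 14], an irreducible chain on this state space satisfying such an inequality is positive recurrent, and the stationary mean of $\sum_vQ_v$ is at most $C_0/\varepsilon$. □

## APPENDIX II. DERIVATION OF (16)

Put $\gamma=Gw\in(0,1)$. Dividing (15) by $1-p$ gives $(1-\eta)\gamma=\eta+a(1+w)$, so that $(G-a)w=\eta(1+\gamma)+a$. The right side of (16) minus the left side is therefore

$$R=\eta(1-\eta)(1-\gamma)+a(1-3\eta-2a).$$

Since $\eta,a\ge0$, (15) also shows that, for some $t\in[0,1]$,

$$a=tGp,\qquad\eta=(1-t)\frac{\gamma}{1+\gamma}\le\frac{1-t}2.$$

We have $Gp\le e^{-1}<3/8$ and

$$1-\gamma=\frac{e^G-1-G}{e^G-1}\ge\frac{G^2/2}{Ge^G}=\frac{Gp}2.$$

It follows that

$$\frac R{Gp}\ge\frac{\eta(1-\eta)}2+t\Big(1-3\eta-\frac{3t}4\Big).$$

The right side is concave in $\eta$. At $\eta=0$ it equals $t(1-3t/4)\ge0$, and at $\eta=(1-t)/2$ it equals $(1-4t+5t^2)/8>0$. Hence $R\ge0$. □
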